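# Sharp Rates for the Monotone Restriction of Bézier Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a Bézier distribution becomes tractable once its control points are required to be ordered. Leiva, Medaglia and Zuluaga (2026) proved that this restriction causes an error of at most $\mathcal O(1/n)$ at degree $n$. We show that the loss in distribution is exponentially small, and we determine the required degree up to absolute constants. Approximating every Bézier cdf of degree $d$ within Fréchet distance $\varepsilon\le d^{-C_0}$ by one with ordered control points takes degree
$$\Theta\big(d^2\,\ln(1/\varepsilon)\,\ln^2\min\{d,\ln(1/\varepsilon)\}\big).$$
Consequently, the Kolmogorov error and the gap in empirical fit decay exponentially in $n$, with no assumption on the density. When the curves are compared at equal parameter values, as in the earlier theorem, we improve the bound to $4d^3n^{-3/2}$ and show that this order is optimal.

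## 1. Introduction

Simulation input models often need bounded distributions with several modes or unusual tails. The Bézier distributions of Wagner and Wilson (1993) meet this need by drawing the cumulative distribution function (cdf) as a polynomial curve. Validity of such a cdf is a semi-infinite constraint, so fitting methods impose the stronger condition that the control points be ordered. Leiva et al. (2026, Theorem 1) justified this step. They showed that every Bézier cdf is within $\kappa/(8n)$ of a curve of degree $n$ with ordered control points, where $\kappa$ bounds the second derivatives of the given curve. We know of no better general bound.

The question belongs to the theory of polynomials with nonnegative Bernstein coefficients. Bernstein observed that a polynomial that is positive on $(0,1)$ has such coefficients at some degree, and Erdélyi and Szabados (1988) and Erdélyi (1991) estimated that degree. It grows without bound as a zero approaches the interior of the interval, and no degree suffices when there is an interior zero. The approximation rates of Lorentz (1963) and Holtz et al. (2011), and the exponential rates of Nacu and Peres (2005), likewise concern strictly positive functions. These results do not cover densities that vanish between two modes.

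In this paper we use the fact that a distribution does not depend on how its curve is parameterized. An approximating curve may almost stop at each troublesome point. This reduces the degree needed for accuracy $\varepsilon$ from order $1/\varepsilon$ to order $\ln(1/\varepsilon)$, uniformly over all Bézier cdfs of a given degree $d$. We also find the exact dependence on $d$, including a squared logarithm that appears in both the upper and the lower bound.

Section 2 fixes notation. Section 3 states the main theorem and describes the construction. Section 4 treats fixed parameterizations, and Section 5 concludes. The classical results that we use are listed in Appendix A, and all proofs are in Appendix B.

## 2. Bézier distributions and the monotone restriction

We normalize the support to $[0,1]$. For a support $[a,b]$, horizontal errors are multiplied by $b-a$. Let $B_{n,i}(t)=\binom ni t^i(1-t)^{n-i}$. We identify control points $(x_i,z_i)$, $i=0,\dots,n$, with the curve $\sum_iB_{n,i}(t)(x_i,z_i)$.

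Following Leiva et al. (2026), we consider two sets of curves from $(0,0)$ to $(1,1)$.

- $\mathcal S_d$ consists of the curves $\tilde{\mathbf P}=(X,Z)$ of degree at most $d$ with $X'>0$ on $(0,1)$ and $Z'\ge0$ on $[0,1]$. The associated cdf is $F=Z\circ X^{-1}$.
- $\mathcal C_n\subseteq\mathcal S_n$ consists of the curves with $x_0\le\dots\le x_n$ and $z_0\le\dots\le z_n$.

Since $\mathcal S_d=\mathcal C_d$ for $d\le2$, we assume $d\ge3$ throughout.

Let $\mathcal B_N$ be the cone of nonnegative combinations of $B_{N,0},\dots,B_{N,N}$. It is invariant under $t\mapsto1-t$, and it satisfies $\mathcal B_N\subseteq\mathcal B_{N+1}$ and $\mathcal B_N\mathcal B_M\subseteq\mathcal B_{N+M}$. A curve with the correct endpoints lies in $\mathcal C_n$ exactly when the derivatives of both coordinates lie in $\mathcal B_{n-1}$. In particular, $\mathcal C_n\subseteq\mathcal C_{n+1}$. We write $\operatorname{dist}_N(g)$ for the uniform distance on $[0,1]$ from $g$ to $\mathcal B_N$.

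We compare curves by the Fréchet distance
$$\operatorname{Fr}(\mathbf P,\tilde{\mathbf P})=\inf_\tau\sup_{t\in[0,1]}\|\mathbf P(t)-\tilde{\mathbf P}(\tau(t))\|_\infty,$$
where $\tau$ ranges over the increasing homeomorphisms of $[0,1]$. This distance depends only on the two distributions. The choice $\tau(t)=t$ gives the error bounded by Leiva et al. (2026).

## 3. Approximation with monotone control points

### 3.1. The optimal degree

Example 1 shows what a change of parameter can achieve.

**Example 1.** The control points $(0,0),(\frac13,1),(\frac23,0),(1,1)$ define the cdf $F(x)=\frac12+\frac12(2x-1)^3$. Its density vanishes at $\frac12$, so no curve in any $\mathcal C_n$ represents it. Put $\alpha=t^r$ and $\beta=(1-t)^r$. The curve
$$x=\tfrac12(1+\alpha-\beta),\qquad z=\tfrac12(1+\alpha^3-\beta^3)$$
lies in $\mathcal C_{3r}$ and pauses near $(\frac12,\frac12)$. It satisfies $|z-F(x)|=\frac32\alpha\beta|\alpha-\beta|\le\frac32\,4^{-r}$.

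A cdf of degree $d$ may need on the order of $d$ such pauses. Theorem 1 determines their total cost.

**Theorem 1.** *There are absolute constants $c,C,C_0>0$ such that the following holds for $d\ge3$ and $L=\ln(1/\varepsilon)$.*

*(i) If $0<\varepsilon\le d^{-3}$ and*
$$n\ge C\,d^2L\ln^2\min\{d,L\},$$
*then for every $\tilde{\mathbf P}\in\mathcal S_d$ there is $\mathbf P\in\mathcal C_n$ with $\operatorname{Fr}(\mathbf P,\tilde{\mathbf P})\le\varepsilon$.*

*(ii) There is $\tilde{\mathbf P}\in\mathcal S_d$, depending only on $d$ and with density at most $3$, with the following property. If $0<\varepsilon\le d^{-C_0}$ and some $\mathbf P\in\mathcal C_n$ has $\operatorname{Fr}(\mathbf P,\tilde{\mathbf P})\le\varepsilon$, then*
$$n\ge c\,d^2L\ln^2\min\{d,L\}.$$
*The same conclusion holds if the two cdfs are instead within $\varepsilon$ in the uniform norm.*

*Proof.* See Appendix B.

Thus, once $n$ is large in terms of $d$, the worst-case error over $\mathcal S_d$ is $\exp\big(-\Theta(n/(d\ln d)^2)\big)$.

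Leiva et al. (2026, Corollary 1) bound the gap in mean squared error (MSE) by $\mathcal O(1/n)$, assuming $\min X'>0$. Corollary 1 gives an exponential bound without this assumption. Here $\operatorname{MSE}(F)$ is the average of $(F_m-F)^2$ over a sample with empirical cdf $F_m$.

**Corollary 1.** *Let $\tilde{\mathbf P}\in\mathcal S_d$ have cdf $F$, and let $\rho\le\infty$ be the supremum of its density. For $n\ge1$ put $\varepsilon_n=d^3\exp\big(-n/(Cd^2\ln^2d)\big)$. Some curve in $\mathcal C_n$ has a cdf $G$ such that, for every sample,*
$$\tfrac12|\operatorname{MSE}(G)-\operatorname{MSE}(F)|\le\|G-F\|_\infty\le\varepsilon_n+\min\{\rho\,\varepsilon_n,\ 8d^2\varepsilon_n^{1/d}\}.$$

*Proof.* See Appendix B.

### 3.2. Constructing the approximation

We first cut the curve into $\mathcal O(d)$ arcs which, after a small perturbation, have ordered control points of low degree. Vila et al. (2024) give a related finite subdivision for Bernstein bounds on monotone polynomials.

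**Lemma 1.** *Let $(X,Z)\in\mathcal S_d$ and $L\ge\ln d$. There are an integer $D$ with $3\le D\le9\min\{d,L\}$ and knots $0=\tau_0<\dots<\tau_J=1$ with $J\le36d$ for which the following holds. For each $U\in\{X,Z\}$ there is a piecewise polynomial $p_U$ with $0\le p_U-U'\le e^{-L}$ whose piece on each $(\tau_{j-1},\tau_j)$, rescaled to $(0,1)$, lies in $\mathcal B_{D-1}$.*

*Proof.* See Appendix B.

We then traverse the arcs in turn, using smooth steps. Composing an arc with a polynomial step multiplies the degree of the step by $D$. To avoid this loss, we build the steps from a family of functions that is closed under products and can be approximated at one common degree.

**Lemma 2.** *Let $K,\lambda\ge1$ and $N\ge36K\lambda^2$. For all $a,b>0$,*
$$\operatorname{dist}_N\big(\exp(-ae^{\lambda t}-be^{-\lambda t})\big)\le15e^{-K/6}.$$

*Proof.* See Appendix B.

For $A\ge1$, let $\psi$ be the probability density on $\mathbb R$ proportional to $e^{-A\cosh y}$. Our step is its cdf $\Psi$. The normalizing integral is at least $2e^{-A\cosh1}\ge e^{-2A}$. The derivative of an arc composed with $\Psi$ is a nonnegative combination of the functions
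$$g_i(y)=D\,B_{D-1,i}(\Psi(y))\,\psi(y),\qquad i=0,\dots,D-1.$$

**Lemma 3.** *Let $K,\lambda\ge1$ and $N\ge36K\lambda^2$. For all $\beta\in\mathbb R$ and all $i$,*
$$\operatorname{dist}_N\big(g_i(\lambda t-\beta)\big)\le4\,(32e^{2A})^De^{-K/12}.$$

*Proof.* See Appendix B.

With $A\approx L/D$, Lemma 3 allows $K=\mathcal O(L)$. The step is then complete, up to $e^{-3L}$, within an interval of length $\mathcal O(\ln D)$. Fitting $\mathcal O(d)$ steps into $[0,1]$ takes $\lambda=\mathcal O(d\ln D)$, which gives the degree in Theorem 1(i).

### 3.3. Why the degree cannot be lowered

For Theorem 1(ii) we use a density proportional to $1+T_k$, where $T_k$ is the Chebyshev polynomial of an even degree $k\approx d$. Ordered control points force a pause of length about $\sqrt{L/n}$ at each of its $k/2$ zeros. This already gives $n\gtrsim d^2L$.

The logarithm comes from the Chebyshev differential equation, which limits the growth of the $x$-coordinate in a complex strip. A function with such limited growth cannot leave a pause quickly. Using a Wronskian to eliminate a high power is an idea familiar from the Mason–Stothers theorem.

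## 4. A note on fixed parameterizations

The rate $\mathcal O(1/n)$ can also be improved in the norm in which it was stated. The lower bound below shows, however, that exponential convergence requires a change of parameter.

**Theorem 2.** *There is an absolute constant $c'>0$ such that, for all $d\ge3$ and $n\ge1$,*
$$c'\min\Big\{1,\frac{d^3}{n^{3/2}}\Big\}\le\sup_{\tilde{\mathbf P}\in\mathcal S_d}\ \min_{\mathbf P\in\mathcal C_n}\ \sup_{t\in[0,1]}\|\mathbf P(t)-\tilde{\mathbf P}(t)\|_\infty\le\frac{4d^3}{n^{3/2}}.$$

*Proof.* See Appendix B.

The upper bound uses the de la Vallée Poussin means, whose shape-preserving properties go back to Pólya and Schoenberg (1958). We combine them with a second-derivative correction in the spirit of Lorentz (1963).

## 5. Concluding remarks

Ordering the control points of a Bézier distribution causes an error that is exponentially small in the degree. Theorem 1 identifies the required degree up to absolute constants whenever $\varepsilon\le d^{-C_0}$. We have not optimized these constants.

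Like the theorem of Leiva et al. (2026), our results let both coordinates of the control points vary. They do not apply to the convex program that fixes the $x$-coordinates at empirical quantiles, and finding the rate for that program is a natural next step. We also leave open the optimal dependence on $d$ of the Kolmogorov error for unbounded densities.

## Appendix A. Classical results

For (T1)–(T3) see Borwein and Erdélyi (1995). Below, $p$ is a polynomial of degree at most $r$, and $\|p\|_\infty$ is taken over $[0,1]$.

**(T1) Markov's inequality.** We have $\|p'\|_\infty\le2r^2\|p\|_\infty$. Applied to $U-\frac12$, this gives $U'\le d^2$ for either coordinate $U$ of a curve in $\mathcal S_d$.

**(T2) Bernstein's inequality.** A complex trigonometric polynomial $g$ of degree at most $r$ satisfies $\|g'\|\le r\|g\|$, in both the uniform and the $L^1$ norm over a period.

**(T3) Bernstein–Walsh inequality.** If $t\in\mathbb C$ and $|t|+|1-t|=\cosh\theta$ with $\theta\ge0$, then $|p(t)|\le e^{r\theta}\|p\|_\infty$.

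**(T4) Minimum modulus.** Let $f$ be entire with $f(\zeta_1)\ne0$, and suppose $|f|\le M|f(\zeta_1)|$ on $|\zeta-\zeta_1|\le6eR$. Then $|f|\ge M^{-8}|f(\zeta_1)|$ on $|\zeta-\zeta_1|\le3R$, outside discs whose radii sum to at most $R/4$. This is Levin (1980, Chapter I, Theorem 11) with $\eta=1/48$. In particular, the bound holds on a whole circle about $\zeta_1$ with radius in $(2R,3R)$.

**(T5) Propagation of smallness.** There is an absolute $\vartheta\in(0,1)$ with the following property. Let $f$ be holomorphic with $|f|\le1$ on $|\operatorname{Im}\zeta|<R$, and let $|f|\le\eta\le1$ on a real interval of length $R$. Then $|f|\le\eta^\vartheta$ on the two adjacent intervals of length $R$. This is the two-constants theorem (Ransford 1995, Section 4.3) in the strip slit along the given interval.

## Appendix B. Proofs

### Proof of Lemma 1

We first split $[0,1]$ into blocks on which $p_U$ will have degree less than $D$. If $L\ge d$, take one block, $D=d$ and $p_U=U'$.

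If $L<d$, put $r=\lceil d/L\rceil$, $h=\pi/r$ and $D=\lceil8L\rceil$. Take the $r$ blocks $I=[\sin^2\frac s2,\sin^2\frac{s+h}2]$ for $s=0,h,\dots,\pi-h$. If $t_0$ is the midpoint of $I$, then
$$|I|=\sin(s+\tfrac h2)\sin\tfrac h2,\qquad1-2t_0=\cos(s+\tfrac h2)\cos\tfrac h2,$$
so $|I|^2\le h^2t_0(1-t_0)$. Use $|t|\le(|t|^2+t_0^2)/(2t_0)$ and the analogous bound for $|1-t|$. For complex $t$ with $|t-t_0|\le2|I|$, these give
$$|t|+|1-t|\le1+\frac{|t-t_0|^2}{2t_0(1-t_0)}\le1+2h^2\le\cosh2h.$$
By (T1) and (T3), $|U'|\le d^2e^{2dh}\le e^{(2+2\pi)L}$ on this disc. The Taylor polynomial of $U'$ at $t_0$ of degree $D-1$ therefore has error at most $\frac43e^{(2+2\pi)L}4^{-D}\le\frac12e^{-L}$ on $I$. Let $p_U$ be this polynomial plus $\frac12e^{-L}$.

In both cases there are at most $18d/D$ blocks. Cut each block at the real parts of the complex zeros of its two polynomials $p_X$ and $p_Z$. This gives at most $2D$ pieces per block, so $J\le36d$.

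On one piece, $p_U$ is a positive constant times a product of factors $|t-a|$ and $(t-a)^2+b^2$, where no $a$ is interior to the piece. After rescaling, these factors lie in $\mathcal B_1$ and $\mathcal B_2$, respectively. Their product lies in $\mathcal B_{D-1}$. ∎

### Proof of Lemma 2

*Step 1: deconvolution.* Let $h=1/(2K)$, and let $\varphi$ be the centered Gaussian density with variance $h$. Define
$$\mu(y)=\sum_{j\ge0}\frac{(-1)^j}{j!}e^{jy-j^2h/2}.$$
Up to a change of variable, this is the deformed exponential function (Morris et al. 1972). Termwise integration and differentiation give
$$(\varphi*\mu)(y)=\exp(-e^y),\qquad\mu'(y)=-e^{y-h/2}\mu(y-h).$$

Put $y_0=\ln(K/2)$. We show that $\mu>0$ on $(-\infty,y_0]$ by the standard nonoscillation argument for delay equations. Let $r(y)=\mu(y-h)/\mu(y)$. Since $\mu\to1$ at $-\infty$, there is a maximal interval $(-\infty,y_1)$ on which $\mu>0$ and $r<2$. On this interval,
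$$\ln r(y)=\int_{y-h}^ye^{v-h/2}r(v)\,dv\le2he^y.$$
If $y_1\le y_0$, then $r\le e^{1/2}$ there. It follows that $\mu(y_1)\ge e^{-1/2}\mu(y_1-h)>0$ and $r(y_1)<2$, contradicting maximality. Hence $\mu_0=\mu\mathbf 1_{(-\infty,y_0]}$ is nonincreasing and takes values in $[0,1]$.

*Step 2: truncation.* For $y\le y_0-1$, the bound $\mathbf 1_{\{v>y_0\}}\le e^{2K(v-y_0)}$ gives
$$|\exp(-e^y)-(\varphi*\mu_0)(y)|\le e^{2K(y-y_0)+K}\sum_{j\ge0}\frac{e^{j(y+1)}}{j!}\le e^{-K/2}.$$
Both functions are nonnegative and nonincreasing, so for $y\ge y_0-1$ they lie in $[0,e^{-K/(2e)}+e^{-K/2}]$. They therefore differ by at most $2e^{-K/6}$ on all of $\mathbb R$.

Substitute $y=\lambda t+\ln a$ and put $M=K\lambda^2$. Then $\exp(-ae^{\lambda t})$ is within $2e^{-K/6}$ of a function
$$\sqrt{M/\pi}\int_{\mathbb R}\nu(v)e^{-M(t-v)^2}dv,\qquad0\le\nu\le1.$$

*Step 3: passage to polynomials.* Let $t\in[0,1]$. The range $v\notin[-1,2]$ contributes at most $2e^{-M}$. For $v\in[-1,2]$,
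$$q_v(t):=4-(t-v)^2=(4-v^2)(1-t)+(4-(1-v)^2)\,t+t(1-t)\in\mathcal B_2.$$
Truncate the series $e^{-M(t-v)^2}=e^{-4M}\sum_j(Mq_v)^j/j!$ at $j\le9M$. The result lies in $\mathcal B_{\lfloor18M\rfloor}$, and the error is at most $e^{-4M-9M+4eM}\le e^{-2M}$. Since $3\sqrt{M/\pi}\,e^{-2M}\le e^{-M}$, we obtain
$$\operatorname{dist}_{\lfloor18M\rfloor}\big(\exp(-ae^{\lambda t})\big)\le2e^{-K/6}+3e^{-M}\le\eta:=5e^{-K/6}.$$

Reflection gives the same bound for $\exp(-be^{-\lambda t})$. If $\eta\le1$, the product of the two approximants has error at most $3\eta$. If $\eta>1$, the zero polynomial suffices. ∎

### Proof of Lemma 3

Write $\Psi(y)=\int_{u<0}\psi(y+u)\,du$ and $1-\Psi(y)=\int_{u>0}\psi(y+u)\,du$. Then
$$g_i(y)=\gamma\int_Of_u(y)\,du,\qquad f_u(y)=\prod_{l=0}^{D-1}e^{-A\cosh(y+u_l)}.$$
Here $u_0=0$, the set $O$ is an orthant of $\mathbb R^{D-1}$, and $0<\gamma\le D\binom{D-1}ie^{2AD}\le(4e^{2A})^D$.

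We have $f_u(y)=\exp(-a_ue^y-b_ue^{-y})$ for some $a_u,b_u>0$, so $\sup f_u=e^{-2\sqrt{a_ub_u}}$. Approximating either by Lemma 2 or by zero gives
$$\operatorname{dist}_N\big(f_u(\lambda t-\beta)\big)\le\min\{15e^{-K/6},e^{-2\sqrt{a_ub_u}}\}\le4e^{-K/12}e^{-\sqrt{a_ub_u}}.$$
Within distance $1$ of its minimizer, $a_ue^y+b_ue^{-y}$ is at most $4\sqrt{a_ub_u}$. Hence $e^{-\sqrt{a_ub_u}}\le\int_{\mathbb R}f_u(y)^{1/4}dy$, and
$$\int_Oe^{-\sqrt{a_ub_u}}\,du\le\Big(\int_{\mathbb R}e^{-(A/4)\cosh v}\,dv\Big)^D\le8^D.$$
The functional $\operatorname{dist}_N$ is continuous and sublinear, so its value at an integral is at most the integral of its values. Combining the three bounds proves the lemma. ∎

### Proof of Theorem 1(i)

In this proof we take $L=\ln(1/\varepsilon)+4$, which affects only the constant $C$. It suffices to reach error $22e^{-L}$. Apply Lemma 1 and put
$$\Delta_j=\tau_j-\tau_{j-1},\qquad A=\lceil L/D\rceil,\qquad H=\ln(10D),\qquad\lambda=2JH.$$
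Then $L\le AD\le10L$ and $\cosh H\ge5D$, so
$$\Psi(-H)=1-\Psi(H)\le e^{2A}\int_H^\infty e^{-A\cosh y}dy\le e^{2A-5AD}\le e^{-3L}.$$
Define $\Psi_j(t)=\Psi(\lambda t-(2j-1)H)$. This function is within $e^{-3L}$ of $0$ for $t\le(j-1)/J$, and within $e^{-3L}$ of $1$ for $t\ge j/J$.

*The change of parameter.* The function $\tau^*=\sum_j\Delta_j\Psi_j$ is strictly increasing, with $\tau^*(0)\le e^{-3L}$ and $\tau^*(1)\ge1-e^{-3L}$. Rescaling its range affinely gives an increasing homeomorphism $\tau$ of $[0,1]$ with $|\tau-\tau^*|\le e^{-3L}$.

Fix $U\in\{X,Z\}$ and let $\hat U(u)=\int_0^up_U$. Then $|\hat U-U|\le e^{-L}$. By (T1), $U$ and $\hat U$ have Lipschitz constants at most $e^{2L}$ and $2e^{2L}$. Define
$$\Gamma(t)=\sum_{j=1}^J\big[\hat U(\tau_{j-1}+\Delta_j\Psi_j(t))-\hat U(\tau_{j-1})\big].$$
For $t\in[(j-1)/J,j/J]$, put $u=\tau_{j-1}+\Delta_j\Psi_j(t)$. Replacing every other step by $0$ or $1$ shows that $|\tau(t)-u|\le2e^{-3L}$ and $|\Gamma(t)-\hat U(u)|\le2e^{-L}$. Therefore
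$$|\Gamma-U\circ\tau|\le5e^{-L}\quad\text{on }[0,1].\tag{1}$$

*The control points.* By Lemma 1,
$$\Delta_j\,p_U(\tau_{j-1}+\Delta_jv)=\sum_ic_{ji}\,D\,B_{D-1,i}(v),\qquad c_{ji}\ge0,\qquad\sum_{j,i}c_{ji}=\int_0^1p_U\le2.$$
Thus $\Gamma'(t)=\lambda\sum_{j,i}c_{ji}\,g_i(\lambda t-(2j-1)H)$.

Take $K=800L$ and $N=\lceil36K\lambda^2\rceil$. We have $(32e^{2A})^D\le e^{52L}$ and $8\lambda\le576\,d\ln(90L)\le e^{10L}$. Lemma 3 then gives
$$\operatorname{dist}_N(\Gamma')\le8\lambda(32e^{2A})^De^{-K/12}<e^{-L}.$$
Choose $q\in\mathcal B_N$ with $|q-\Gamma'|\le e^{-L}$, and let $Q(t)=\int_0^tq$. Using (1) at $0$ and at $t$, we get $|Q-U\circ\tau|\le11e^{-L}$. In particular $|Q(1)-1|\le11e^{-L}<1$, so $Q/Q(1)$ is within $22e^{-L}$ of $U\circ\tau$.

The same $\tau$ and $N$ serve both coordinates. We obtain a curve in $\mathcal C_{N+1}$ with the required accuracy, and $N=\mathcal O(d^2L\ln^2\min\{d,L\})$. ∎

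### Proof of Theorem 1(ii)

*The target.* Let $k$ be the largest even integer less than $d$, so $k\ge d/2$. Define
$$Y(\xi)=-\frac{(1-\xi^2)T_k'(\xi)+\xi T_k(\xi)}{k^2-1},\qquad\Phi(\xi)=\xi+Y(\xi).$$
The Chebyshev equation gives $Y'=T_k$, and hence
$$(1-\xi^2)Y''+\xi Y'+(k^2-1)Y=0.\tag{2}$$
The polynomial $\Phi$ is odd and has degree $k+1\le d$. It satisfies $0\le\Phi'\le2$ on $[-1,1]$ and $\frac23\le\Phi(1)<1$. Let $\tilde{\mathbf P}$ be its graph over $[-1,1]$, rescaled affinely to the unit square. Then $\tilde{\mathbf P}\in\mathcal S_d$, and its density is at most $3$.

Let $\mathbf P\in\mathcal C_n$ satisfy either hypothesis of (ii), and undo the rescaling. We obtain polynomials $x,z$ with nondecreasing Bernstein coefficients in $[-1,1]$, where $x(0)=-1$ and $x(1)=1$. Since $\Phi$ is $2$-Lipschitz,
$$E:=z-\Phi(x)\quad\text{satisfies}\quad|E|\le6e^{-L}\text{ on }[0,1].$$
Put $y=z-x$, so that $y=Y(x)+E$.

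*Conventions.* In this proof let $D=\min\{k,L\}$. It suffices to show that $n$ is at least a constant multiple of $k^2L\ln^2D$, so we may assume $n\le k^2L^3$. Put
$$B=\delta L,\qquad R=\sqrt{B/n},$$
where $\delta>0$ is a small absolute constant. Once $\delta$ is fixed, we choose $C_0$ so large that $L\ge C_0\ln d$ implies $100nk\le e^B$. The constants in $\mathcal O(B)$ below are absolute and independent of $\delta$. Each such term is therefore as small a multiple of $L$ as we need.

Substitute $t=\sin^2(\zeta/2)$, and regard $x,y,z,E$ as trigonometric polynomials in $\zeta$. Primes on these functions denote $d/d\zeta$. Since $|t|+|1-t|=\cosh(\operatorname{Im}\zeta)$, the bound on the Bernstein coefficients gives $|x|,|z|\le e^{n(\operatorname{Im}\zeta)^2/2}$. Applying (T2) on horizontal lines, we get for $l=0,1,2$
$$|x^{(l)}|,|y^{(l)}|\le e^{\mathcal O(B)}\ \text{ on }|\operatorname{Im}\zeta|\le20R,\qquad|E^{(l)}|\le e^{-L+\mathcal O(B)}\ \text{ on }\mathbb R.\tag{3}$$

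*Step 1: the curve pauses at each zero of the density.* The zeros of $\Phi'=1+T_k$ are $a_j=\cos\omega_j$, where $\omega_j=(2j-1)\pi/k$ and $1\le j\le k/2$.

Two points of $[0,\pi]$ at distance at least $\pi/k$ have cosines at distance at least $2/k^2$. So the points $a_j$ and $\pm1$ are $2/k^2$-separated. For the same reason, if $\xi=\cos\omega$ with $\omega\in[0,\pi]$ and $|\xi-a_j|<2/k^2$, then $|\omega-\omega_j|<\pi/k$. In that case
$$\Phi'(\xi)=2\sin^2\big(k(\omega-\omega_j)/2\big)\ge\tfrac12(\xi-a_j)^2.$$
Integration yields
$$|\Phi(\xi)-\Phi(a_j)|\ge\tfrac16\min\{|\xi-a_j|,2/k^2\}^3,\qquad\xi\in[-1,1].\tag{4}$$

Let $s_j\in(0,\pi)$ be the value of $\zeta$ at which $x=a_j$, and let $t_j=\sin^2(s_j/2)$. The polynomial $q=dz/dt$ has the form $\sum_ib_iB_{n-1,i}$ with $0\le b_i\le2n$. Since $\Phi'(a_j)=0$, (T1) gives $q(t_j)=(dE/dt)(t_j)\le e^{-L+\mathcal O(B)}$. By the Cauchy–Schwarz inequality,
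$$q(t)^2\le q(t_j)\sum_ib_i\frac{B_{n-1,i}(t)^2}{B_{n-1,i}(t_j)}\le2n\,q(t_j)\Big(1+\frac{(t-t_j)^2}{t_j(1-t_j)}\Big)^{n-1}.$$

Let $I_j=[s_j-R,s_j]\cap[0,\pi]$ if $s_j\le\pi/2$, and $I_j=[s_j,s_j+R]\cap[0,\pi]$ otherwise. On $I_j$ we have $\sin\zeta\le\sin s_j$, so $|t-t_j|\le R\sqrt{t_j(1-t_j)}$. Thus $q\le e^{-L/2+\mathcal O(B)}$ there. Integrating $q$ and using the bound on $E$, we get $|\Phi(x)-\Phi(a_j)|\le e^{-L/2+\mathcal O(B)}$ on $I_j$. By (4),
$$|x-a_j|\le e^{-L/7}<k^{-2}\quad\text{on }I_j.\tag{5}$$

The intervals $I_j$ are therefore disjoint and contain neither $0$ nor $\pi$. Each has length $R$, so $R\le2\pi/k\le\pi$. This gives $n\ge\delta k^2L/(4\pi^2)$, which settles the claim when $D$ is below any fixed constant. From now on we assume that $D$ is large.

*Step 2: a bound for $x$ in a strip.* Consider the filled ellipse
$$\mathcal E=\{\cos\omega:|\operatorname{Im}\omega|\le L/k\}=\{\xi:|\xi-1|+|\xi+1|\le2\cosh(L/k)\}.$$
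We claim that
$$x(\zeta)\in\mathcal E\quad\text{whenever }|\operatorname{Im}\zeta|\le R.\tag{6}$$

Define
$$W=(1-x^2)(x'y''-x''y')+x(x')^2y'+(k^2-1)(x')^3y.$$
This expression is linear in $y$, and by (2) it vanishes when $y$ is replaced by $Y(x)$. Hence (3) gives $|W|\le e^{-L+\mathcal O(B)}$ on $\mathbb R$ and $|W|\le e^{\mathcal O(B)}$ on $|\operatorname{Im}\zeta|\le8R$. By the three-lines theorem,
$$|W|\le e^{-L/2+\mathcal O(B)}\quad\text{on }|\operatorname{Im}\zeta|\le4R.\tag{7}$$

Suppose that (6) fails at $\zeta_0$, and put $\eta=e^{-2B}$. The distance from $x(\zeta_0)$ to $[-1,1]$ exceeds $\cosh(L/k)-1\ge2\eta$. Move vertically from $\zeta_0$ toward the real axis until this distance first equals $\eta$. Along this segment $|1-x^2|\ge\eta^2$, and $x$ moves by at least $\eta$. So $|x'(1-x^2)|\ge\eta^3/\pi$ at some point $\zeta_1$ of the segment.

Apply (T4) to $x'(1-x^2)$, using (3). We obtain a circle $\Sigma$ about $\zeta_1$, with radius in $(2R,3R)$, on which
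$$|x'|\ge e^{-\mathcal O(B)},\qquad|1-x^2|\ge e^{-\mathcal O(B)}.\tag{8}$$
This circle encloses $\zeta_0$, meets the real axis, and lies in $|\operatorname{Im}\zeta|\le4R$.

Traverse $\Sigma$ once, starting at a real point. Since $x\ne\pm1$ on $\Sigma$, we can write $x=\cos\omega$ along the path, with $\omega$ locally holomorphic and initially in $(0,\pi)$. Define
$$u=\frac{y'}{x'},\qquad v=-\frac{xu+(k^2-1)y}{k\sin\omega},\qquad w=\frac W{(x')^2\sin^2\omega}.$$
By (3) and (8), $|u|,|v|\le e^{\mathcal O(B)}$. The definition of $W$ gives the first identity below, and differentiating $kv\sin\omega$ then gives the second:
$$u'=-k\omega'v+w,\qquad v'=k\omega'u-\frac{\cot\omega}k\,w.$$
Consequently the functions $H_\pm=(u\pm iv)e^{\mp ik\omega}$ satisfy
$$H_\pm'=w\Big(1\mp\frac{i\cot\omega}k\Big)e^{\mp ik\omega}.$$

If $y$ were equal to $Y(x)$, we would have $u=\cos k\omega$ and $v=\sin k\omega$. Thus (3) and (8) give $|H_\pm-1|\le e^{-L+\mathcal O(B)}$ at the real starting point.

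As long as $k|\operatorname{Im}\omega|\le L/4$, the bounds (7) and (8) give $|H_\pm'|\le e^{-L/4+\mathcal O(B)}$. The path has length at most $6\pi^2$, so $|H_\pm|\ge\frac12$ during this time. It follows that
$$e^{k|\operatorname{Im}\omega|}\le2(|u|+|v|)\le e^{\mathcal O(B)}\le e^{L/8}.$$
By continuity, $k|\operatorname{Im}\omega|$ never reaches $L/4$, and so $x(\Sigma)\subseteq\mathcal E$. Since $\mathcal E$ is closed and convex, the Poisson formula gives $x(\zeta_0)\in\mathcal E$. This contradiction proves (6).

*Step 3: consecutive pauses are far apart.* Fix an integer $j$ with $k/12\le j\le5k/12$. There are at least $k/4$ such indices, and for each of them
$$a_j-a_{j+1}=2\sin(2j\pi/k)\sin(\pi/k)\in[2/k,\,2\pi/k].$$
Define
$$f=\begin{cases}x-a_j,&L\ge k,\\ \exp\big(ik(x-a_j)/L\big)-1,&L<k.\end{cases}$$
In both cases $f$ has three properties.

- By (6), $|f|\le M:=9e^{L/D}$ on $|\operatorname{Im}\zeta|\le R$. When $L<k$, this uses $|\operatorname{Im}x|\le\sinh(L/k)\le2L/k$.
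- By (5), $|f|\le ke^{-L/7}\le e^{-L/8}$ on $I_j$.
- By the bounds on $a_j-a_{j+1}$, we have $|f(s_{j+1})|\ge1/D$.

Let $l=\lceil|s_{j+1}-s_j|/R\rceil$. Applying (T5) to $f/M$ at most $l$ times gives $1/(DM)\le\exp(-\vartheta^lL/8)$. Since $L\ge D$ and $D$ is large,
$$\vartheta^l\le\frac{8(1+\ln(9D))}D\le D^{-1/2}.$$
Hence $|s_{j+1}-s_j|\ge(l-1)R\ge c_1R\ln D$ for an absolute $c_1>0$.

The points $s_j$ form a monotone sequence in $[0,\pi]$. Summing over $j$ gives $c_1kR\ln D\le4\pi$, and therefore
$$n=\frac{\delta L}{R^2}\ge\frac{\delta c_1^2}{16\pi^2}\,k^2L\ln^2D.\qquad∎$$

### Proof of Corollary 1

Put $L=n/(Cd^2\ln^2d)$. If $L\ge3\ln d$, Theorem 1(i) gives $\mathbf P\in\mathcal C_n$ with $\operatorname{Fr}(\mathbf P,\tilde{\mathbf P})\le e^{-L}\le\varepsilon_n$. Otherwise $\varepsilon_n>1$, and any $\mathbf P\in\mathcal C_n$ is within $\varepsilon_n$.

Comparing matched points of the two curves gives $\|G-F\|_\infty\le\varepsilon_n+\omega_F(\varepsilon_n)$, where $\omega_F$ is the modulus of continuity of $F$. Clearly $\omega_F(\eta)\le\rho\eta$.

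For the second bound, let $\alpha<\beta$ and $X(\beta)-X(\alpha)\le\eta$. By (T3), rescaled to $[\alpha,\beta]$, we have $|X-X(\alpha)|\le\eta\,(4/(\beta-\alpha))^d$ on $[0,1]$. The left side is at least $\frac12$ at one endpoint, so $\beta-\alpha\le8\eta^{1/d}$. Now (T1) gives $\omega_F(\eta)\le8d^2\eta^{1/d}$.

Finally, $|(F_m-G)^2-(F_m-F)^2|\le2|G-F|$ at every sample point. ∎

### Proof of Theorem 2

*Upper bound.* We may assume $4d^3n^{-3/2}<1$. Fix $U\in\{X,Z\}$ and let $w(s)=\frac d{ds}U(\sin^2\frac s2)$. This is an odd trigonometric polynomial of degree at most $d$, and it is nonnegative on $[0,\pi]$. In the norm $\|g\|=\int_0^\pi|g|$ we have $\|w\|=1$.

Let $V$ be periodic convolution with the probability kernel proportional to $\cos^{2n}(s/2)$. For $|l|\le n$, it multiplies $e^{ils}$ by
$$\frac{n!^2}{(n-l)!\,(n+l)!}=\prod_{j>n}\Big(1-\frac{l^2}{j^2}\Big).$$
So $V=\prod_{j>n}(I+j^{-2}\partial^2)$ on trigonometric polynomials of degree at most $d$.

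Put $\sigma=\sum_{j>n}j^{-2}\le1/n$, $u=\sigma d^2\le1$ and $g=w-\sigma w''$. Then $Vg-w=(V-I-\sigma\partial^2)w-\sigma(V-I)w''$. Expanding the product and using (T2), we get
$$\|Vg-w\|\le(e^u-1-u)+u(e^u-1)\le\tfrac52u^2.\tag{9}$$

Next we bound the negative part of $g$ on $[0,\pi]$. Let $\Omega$ be a component of $\{w''>0\}\cap(0,\pi)$, and let $M=\max_\Omega w''$. Since $w''$ vanishes at both ends of $\Omega$, we have $2M\le\int_\Omega|w'''|$. Within $\Omega$, the function $g$ can be negative only on $\Omega_0=\{s\in\overline\Omega:w(s)\le\sigma M\}$. This set is an interval by convexity, and $-g\le\sigma w''$ on it.

Put $h=\sqrt{2\sigma}$. If $|\Omega_0|\le h$, then $\int_{\Omega_0}w''\le Mh$. Otherwise, Taylor's formula with an inward step $h$ gives $|w'|\le\sigma M/h+Mh/2=Mh$ at both ends of $\Omega_0$. In either case $\int_{\Omega_0}w''\le2Mh$.

Let $g_+$ be the odd periodic extension of $\max\{g,0\}$ from $[0,\pi]$. Summing over the components gives
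$$\|g_+-g\|\le\sigma h\|w'''\|\le\sqrt2\,u^{3/2}.$$
Since $V$ is a contraction, this and (9) yield $\|Vg_+-w\|\le\eta:=4d^3n^{-3/2}$.

The function $Vg_+$ is a nonnegative mixture, over $a\in[0,\pi]$, of
$$\cos^{2n}\tfrac{s-a}2-\cos^{2n}\tfrac{s+a}2=2\sum_{i=0}^{n-1}\binom{2n}{2i+1}\big(\sin\tfrac s2\sin\tfrac a2\big)^{2i+1}\big(\cos\tfrac s2\cos\tfrac a2\big)^{2n-2i-1}.$$
With $t=\sin^2\frac s2$, this shows that $Vg_+\,ds=q(t)\,dt$ for some $q\in\mathcal B_{n-1}$. Thus $\int_0^1|q-U'|\le\eta<1$. The probability density $q/\int q$ is within $2\eta$ of $U'$ in $L^1$, so its cdf is uniformly within $\eta$ of $U$. Doing this for both coordinates gives the required curve in $\mathcal C_n$.

*Lower bound.* The sets $\mathcal C_n$ are nested, so we may assume $n\ge4d^2$. Let $k$ be the largest odd integer with $4k-1\le d$. Take $X(t)=t$, and take $Z'$ proportional to $T_k(\xi)^4/\xi^2$, where $\xi=2t-1$.

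We have $|T_k(\xi)|\le\min\{1,k|\xi|\}$ on $[-1,1]$, and $|T_k(\xi)|\ge2k|\xi|/\pi$ for $|\xi|\le1/k$. The normalizing integral is therefore of order $k$. In the variable $v=\ln(t/(1-t))$, it follows that $dZ/dv$ lies between two absolute positive multiples of $d^3v^2$ for $|v|\le2/k$.

Let $(x,z)\in\mathcal C_n$ and $f=dz/dv$. Then $(1+e^v)^{n+1}f$ is a nonnegative combination of exponentials, so it is log-convex. Hence $\ln f+(n+1)v^2/8$ is convex. With $h=n^{-1/2}$, this gives
$$f(v+h)^2\le2f(v)f(v+2h).$$
Fix $0<\gamma<\frac12$, and let $m_i$ be the integral of $f$ over $[(i-\gamma)h,(i+\gamma)h]$ for $i=0,1,2$. The Cauchy–Schwarz inequality gives $m_1^2\le2m_0m_2$.

Suppose that $\|z-Z\|_\infty\le\gamma^3(dh)^3$. For small $\gamma$, the bounds on $dZ/dv$ then give
$$m_0\le C_1\gamma^3(dh)^3,\qquad m_1\ge c_2\gamma(dh)^3,\qquad m_2\le C_1\gamma(dh)^3,$$
with absolute $c_2,C_1>0$. This implies $c_2^2\le2C_1^2\gamma^2$, which fails for a sufficiently small absolute $\gamma$. Therefore $\|z-Z\|_\infty>\gamma^3d^3n^{-3/2}$. ∎
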